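# On Estimating the Error of Stochastic Gradient Descent from Five Equal Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch-means estimators for averaged stochastic gradient descent (SGD) under-estimate its variance, and the available corrections need every batch to outlast the slowest direction of the loss. We ask whether this bias can be removed for all Hessians at once. For quadratic losses and a constant learning rate it can: one explicit combination of five equal batch means is exact at every curvature and every batch size, and no combination of four is. As a consequence, five batch means and some unlabelled covariates consistently estimate the excess risk of least-squares SGD in infinite dimensions. No condition is placed on the decay of the spectrum, and the model may be misspecified and heteroscedastic. Under polynomial decay, the usual equal batch-size and lugsail estimators recover a vanishing fraction of this risk. For learning rates $\eta i^{-\alpha}$, a fixed rule can make the relative bias uniformly small if and only if $\alpha<1/2$.

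## 1 Introduction

Stochastic gradient descent, which goes back to Robbins and Monro (1951), can fit a model in a single pass over the data. Afterwards one would like to know how far the fit is from the truth, using only what that pass has left behind.

Let $\zeta_1,\zeta_2,\dots$ be iid, and let $\theta^*$ minimize $F(\theta)=\mathbb E f(\theta,\zeta)$. From a fixed $\theta_0$, the iterates are
$$\theta_i=\theta_{i-1}-\eta_i\nabla f(\theta_{i-1},\zeta_i),\qquad \eta_i=\eta i^{-\alpha}. \tag{1}$$
When the Hessian $A=\nabla^2F(\theta^*)$ is positive definite and $1/2<\alpha<1$, their average is asymptotically normal under standard conditions (Polyak and Juditsky, 1992).

Chen et al. (2020) and Zhu et al. (2023) estimate the limiting covariance from batches of increasing size. Singh, Shukla and Vats (2025) use an equal batch-size (EBS) estimator. They identify negative bias as a main cause of poor coverage, and reduce it by the lugsail correction of Vats and Flegal (2022). Wei et al. (2026) obtain a faster rate by reducing the bias further, while Ni and Huo (2026) and Belomestny et al. (2026) give lower bounds. Zhu and Dong (2021) and Singh and Shukla (2026) build confidence regions from a fixed number of batches.

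All of these guarantees require the smallest eigenvalue of $A$ to be bounded away from zero. A direction of curvature $\lambda$ needs about $1/(\eta_n\lambda)$ steps to forget its past. In kernel regression, however long the run, some directions have not done so within a batch, or even within the run. This suggests the following question.

*Is there one combination of batch means that is free of this bias for every Hessian, including the directions that never mix?*

For a stationary Markov chain the answer is no. A very slow component moves all batch means together, and their differences cannot detect it. SGD, however, starts from a fixed point, so its slow components accumulate during the run. We show that equal batch sizes allow this to be exploited exactly.

- With a constant learning rate, the five-batch rule (3) is exact at every curvature (Theorem 2). Four equal batches are too few, and some equality among batch lengths is necessary for any number of batches (Proposition 2).
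- For least squares in infinite dimensions, this rule estimates the realized excess risk with relative error tending to zero (Theorem 1). The EBS and lugsail estimators can miss it by an unbounded factor (Proposition 1).
- For decreasing learning rates, nearly exact rules exist precisely when $\alpha<1/2$ (Theorem 3).

In a fixed dimension, finitely many batches cannot give a consistent variance estimator (Glynn and Whitt, 1991). In Theorem 1 the averaging is done by the many eigendirections.

Our setting is that of Bach and Moulines (2013) and Dieuleveut and Bach (2016), who bound the risk. The closest methods for assessing the error from data need more than one run's batch means. Liu et al. (2023) run many perturbed copies of kernel SGD. Tan and Bellec (2024) use the design matrix, for Gaussian covariates of dimension comparable to the sample size. Jiang et al. (2022) predict test error from the disagreement of separately trained networks on unlabelled data.

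Our main tool is the classical method of images. The same reflection structure appears in the sub-fractional Brownian motion of Bojdecki et al. (2004). To our knowledge it has not been used to remove the bias of batch means.

Section 2 defines the estimator and Section 3 gives its consistency. Section 4 studies bias and Section 5 turns to confidence sets. The Supplement contains the proofs.

## 2 Proposed batch-means estimator

### 2.1 Batch-means rules

Let $n=Kb$, and define
$$\bar\theta_k=\frac1b\sum_{i=(k-1)b+1}^{kb}\frac{\theta_{i-1}+\theta_i}{2},\qquad \hat\theta_n=\frac1K\sum_{k=1}^K\bar\theta_k .$$
Averaging midpoints makes our identities exact, and is asymptotically immaterial (Remark 1). Put $\Delta_{jk}=(\bar\theta_j-\bar\theta_k)\otimes(\bar\theta_j-\bar\theta_k)$.

A *rule* is a symmetric $K\times K$ matrix $Q$ with $Q\mathbf 1=0$. Its estimator is
$$\hat\Sigma_Q=n\sum_{j,k}Q_{jk}\,\bar\theta_j\otimes\bar\theta_k=-n\sum_{j<k}Q_{jk}\Delta_{jk}.$$
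The EBS estimator $\hat\Sigma_b=nK^{-3}\sum_{j<k}\Delta_{jk}$ has this form. So does the lugsail estimator $2\hat\Sigma_{2b}-\hat\Sigma_b$.

To measure the bias of a rule, consider one direction of curvature $\lambda$:
$$X_0=0,\qquad X_i=(1-\eta_i\lambda)X_{i-1}+\eta_iZ_i,$$
where the $Z_i$ are centered and uncorrelated with unit variance. Let $\Gamma_n(\lambda)$ be the covariance matrix of its $K$ batch means. The variance of their average is $v_n(\lambda)=K^{-2}\mathbf 1^\top\Gamma_n(\lambda)\mathbf 1$. The worst relative bias of $Q$ is
$$\beta_n(Q)=\sup_{0\le\lambda\le1/\eta}\left|\frac{\operatorname{tr}\{Q\Gamma_n(\lambda)\}}{v_n(\lambda)}-1\right|. \tag{2}$$

### 2.2 Proposed rule

Take $K=5$, and let $Q^*$ be the rule whose estimator is
$$\begin{aligned}\hat\Sigma_{Q^*}=\frac n{200}\big(&42\Delta_{12}+89\Delta_{13}+135\Delta_{14}-8\Delta_{15}-151\Delta_{23}\\&-63\Delta_{24}+24\Delta_{25}-40\Delta_{34}-8\Delta_{45}\big).\end{aligned} \tag{3}$$
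The weights do not depend on $\eta$, $b$, the noise or the Hessian. Only five vectors are stored.

## 3 Main results

### 3.1 Notation and assumptions

Let $\zeta=(x,y)$, where $x$ lies in a separable real Hilbert space $\mathcal H$, and let $f(\theta,\zeta)=(y-\langle x,\theta\rangle)^2/2$. Then $A=\mathbb E\,x\otimes x$. Write $\|u\|_A^2=\langle u,Au\rangle$. For operators, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order.

- **(A1)** (On $x$.) The operator $A$ has infinite rank, and $\mathbb E[\|x\|^6x\otimes x]\preceq R^6A$ for some $R$. Either $x$ has compact support, or $\mathbb E\langle u,x\rangle^4\le\kappa\|u\|_A^4$ for some $\kappa$ and all $u$.
- **(A2)** (On $y$.) $F$ has a minimizer $\theta^*\in\mathcal H$. The residual $\epsilon=y-\langle x,\theta^*\rangle$ satisfies $\mathbb E(\epsilon^4\mid x)\le\sigma^4$ and $\operatorname{Var}(\epsilon\mid x)\ge\sigma_0^2>0$.
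- **(A3)** (On $\eta_i$ and $\theta_0$.) We have $0\le\alpha<1/2$ and $0<\eta\le R^{-2}$. Also $\theta_0-\theta^*=A^{\alpha/(2-2\alpha)}g$ for some $g\in\mathcal H$.

Assumption (A1) covers Gaussian covariates and continuous kernels on compact domains. In (A2) we have $\mathbb E(\epsilon x)=0$, but $\mathbb E(\epsilon\mid x)$ need not vanish. For a constant learning rate, (A3) places no restriction on $\theta_0$.

The target is twice the realized excess risk,
$$\mathcal E_n=\|\hat\theta_n-\theta^*\|_A^2=2\{F(\hat\theta_n)-F(\theta^*)\}.$$
Take $N\ge b$ further independent covariates $x_1',\dots,x_N'$, without responses. With $\hat A=N^{-1}\sum_lx_l'\otimes x_l'$, define
$$\hat{\mathcal E}_Q=\frac1n\operatorname{tr}(\hat A\hat\Sigma_Q)=-\sum_{j<k}Q_{jk}\,\frac1N\sum_{l=1}^N\langle x_l',\bar\theta_j-\bar\theta_k\rangle^2 .$$
This uses only the disagreements between the predictions of the batch means.

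Let $\lambda_\ell$ be the positive eigenvalues of $A$. The effective dimension
$$d_n=\sum_\ell\min(1,n\eta_n\lambda_\ell)^2$$
is finite, and it tends to infinity because $A$ has infinite rank.

### 3.2 Consistency of the estimator

**Theorem 1.** *Assume (A1)–(A3). Fix $K$ and a rule $Q$, and let $b\to\infty$. Then $n\mathcal E_n/d_n$ and its reciprocal are bounded in probability, and*
$$\big|\hat{\mathcal E}_Q/\mathcal E_n-1\big|\le\beta_n(Q)+o_P(1).$$
*In particular, if $\alpha=0$, then $\hat{\mathcal E}_{Q^*}/\mathcal E_n\to1$ in probability.*

*Proof.* See Supplement C.1. The last assertion uses Theorem 2. ∎

The customary remedy of letting the number of batches grow fails in this setting.

**Proposition 1.** *Assume (A1)–(A3) and $\lambda_\ell\asymp\ell^{-s}$ for some $s>1$. If $K=K_n\to\infty$, then*
$$\frac{\operatorname{tr}(A\hat\Sigma_b)/n}{\mathcal E_n}=O_P\big(K_n^{-1/s}+d_n^{-1}\big)=o_P(1).$$
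*The same holds for the lugsail estimator, and with ordinary batch means.*

*Proof.* See Supplement C.2. ∎

**Remark 1.** The ordinary $k$th batch mean differs from $\bar\theta_k$ by $(\theta_{kb}-\theta_{(k-1)b})/(2b)$. By Lemma 3(a) below, its expected squared $A$-norm is $O(n^{-2})$. Theorem 1 therefore also holds for ordinary batch means and the ordinary average.

**Remark 2.** Exactness costs variance. For independent Gaussian batch means with $d$ independent coordinates contributing equally, direct calculation shows that the trace of (3) has relative standard deviation about $16/\sqrt d$. The estimate can be negative. The rule is suited to problems with effective dimension in the thousands or more.

## 4 Bias-free estimation

The flattest direction shows how much a rule has to correct.

**Example 1.** Let $\alpha=0$ and $\lambda=0$, so that $X_i$ is a random walk. As $b\to\infty$, the matrix $\Gamma_n(0)/(\eta^2b)$ has limiting diagonal entries $k-2/3$, and limiting entries $j-1/2$ for $j<k$. The ratio in (2) then tends to $(K-1)/(2K^2)$ for EBS and to $(3K-7)/(2K^2)$ for lugsail. With ten batches, they recover 4.5% and 11.5% of the variance.

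**Theorem 2.** *If $\alpha=0$, then $\beta_n(Q^*)=0$ for every $b\ge1$ and every $\eta>0$.*

*Proof.* See Supplement D.1. ∎

The reason is that, with equal batches,
$$\Gamma_n(\lambda)_{jk}=\psi_{j+k-1}-\psi_{|j-k|} \tag{4}$$
for a single sequence $\psi_u=\psi_u(\lambda)$ with $\psi_0=0$. The same numbers describe the dependence between batches and the effect of the fixed start. Five batches involve nine of these numbers and supply ten pairwise differences.

**Corollary 1.** *In $\mathbb R^d$, let $\theta_i=\theta_{i-1}-\eta A(\theta_{i-1}-\theta^*)+\eta\xi_i$ with $0\preceq A\preceq I/\eta$. Suppose the $\xi_i$ are centered and uncorrelated, with common covariance $S$. Put*
$$B(S)=\mathbb E\big[\hat\Sigma_{Q^*}-n(\hat\theta_n-\theta^*)\otimes(\hat\theta_n-\theta^*)\big].$$
*If $AS=SA$, then $B(S)=B(0)$. For every $S$, $\operatorname{tr}\{AB(S)\}=\operatorname{tr}\{AB(0)\}$.*

*Proof.* Split $\theta_i-\theta^*$ into its mean, which produces $B(0)$, and a centered part. In an eigenbasis of $A$, each coordinate of the centered part has the covariance of a multiple of $X_i$. By Theorem 2, the diagonal of $B(S)-B(0)$ vanishes. If $A$ and $S$ commute, choose a common eigenbasis. Distinct coordinates are then uncorrelated, so the other entries vanish too. ∎

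Thus the noise contributes no bias. The remaining term $B(0)$ comes from the transient of noiseless gradient descent, and is zero if $\theta_0=\theta^*$.

The next result explains the choice of five equal batches. For unequal batches ending at $\tau_1<\dots<\tau_K=n$, we define rules and $\beta_n$ in the same way, with $v_n$ still the variance of the average over the whole run.

**Proposition 2.** *Let $\alpha=0$, and suppose that a rule has $\beta_n(Q)=0$.*

1. *If the batches are equal, then $K\ge5$.*
2. *For arbitrary batches, $n-\tau_l=\tau_k-\tau_j$ for some $1\le j<k\le l<K$. That is, a final group of batches has exactly the length of an earlier group.*

*Proof.* See Supplement D.2. ∎

With decreasing learning rates (4) fails, but approximation remains possible up to a sharp threshold.

**Theorem 3.** *Let $0\le\alpha<1$.*

1. *If $\alpha<1/2$, then for every $\varepsilon>0$ there are $K$ and $Q$, depending only on $(\alpha,\varepsilon)$, with $\limsup_{b\to\infty}\beta_n(Q)\le\varepsilon$.*
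2. *If $\alpha\ge1/2$, then $\liminf_{b\to\infty}\beta_n(Q)\ge1$ for every fixed $K$ and $Q$.*

*Proof.* See Supplement D.3. ∎

By Theorem 1, the first part gives risk estimators of any prescribed relative accuracy. The second part covers the whole Polyak–Juditsky range. There, no fixed rule has smaller worst-case bias than $Q=0$, because the noise in a flat direction enters almost entirely at the start of the first batch.

## 5 Marginal and simultaneous inference

Write $\hat{\mathcal E}=\max(\hat{\mathcal E}_{Q^*},0)$, and let $z_q$ be the standard normal $q$-quantile.

**Corollary 2.** *Assume (A1)–(A3) with $\alpha=0$.*

1. *The ellipsoid $\{\theta:\|\theta-\hat\theta_n\|_A^2\le c\,\hat{\mathcal E}\}$ covers $\theta^*$ with probability tending to one if $c>1$, and to zero if $c<1$.*
2. *Suppose $x$ is centered Gaussian, and let $x_1^\circ,\dots,x_J^\circ$ be independent test covariates. Put $q=\{1+(1-p)^{1/J}\}/2$. The intervals $\langle x_j^\circ,\hat\theta_n\rangle\pm z_q\hat{\mathcal E}^{1/2}$ cover all the $\langle x_j^\circ,\theta^*\rangle$ with probability tending to $1-p$.*
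3. *In part 2, replace $\hat{\mathcal E}$ by $|\langle x_j^\circ,\hat\Sigma x_j^\circ\rangle|/n$, where $\hat\Sigma$ is the EBS or lugsail estimator. Under the conditions of Proposition 1, the coverage tends to zero.*

*Proof.* Part 1 follows from Theorem 1. Given the training data, the errors $\langle x_j^\circ,\hat\theta_n-\theta^*\rangle$ are iid $N(0,\mathcal E_n)$, which gives part 2. The conditional mean of $\langle x_j^\circ,\hat\Sigma_bx_j^\circ\rangle/n$ is $\operatorname{tr}(A\hat\Sigma_b)/n=o_P(\mathcal E_n)$, and likewise for $\hat\Sigma_{2b}$. Markov's inequality gives part 3. ∎

The probabilities in parts 2 and 3 include the randomness of the test covariates.

## 6 Discussion

Equal batch sizes permit more than the cancellation of a leading bias term. Together with a fixed start, they make the variance of the average an exact linear function of the expected squared differences between batches. In infinite dimensions this identity becomes a consistent estimator of the excess risk.

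Our results concern quadratic losses, and (A2)–(A3) ensure that variance dominates the transient. We do not obtain a consistent variance estimator for a single fixed coordinate. The proof of Theorem 3(1) gives no bound on $K$. A natural next problem is to find the exact rule of least variance when $K>5$, which would lower the constant in Remark 2.

## References

- Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *NeurIPS*.
- Belomestny, D., Naumov, A. and Samsonov, S. (2026). Lower bounds on inference complexity for Polyak–Ruppert averaged stochastic gradient descent. arXiv:2611.01155.
- Bojdecki, T., Gorostiza, L. and Talarczyk, A. (2004). Sub-fractional Brownian motion and its relation to occupation times. *Statist. Probab. Lett.* 69.
- Chen, X., Lee, J., Tong, X. and Zhang, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. *Ann. Statist.* 48.
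- Dieuleveut, A. and Bach, F. (2016). Nonparametric stochastic approximation with large step-sizes. *Ann. Statist.* 44.
- Glynn, P. and Whitt, W. (1991). Estimating the asymptotic variance with batch means. *Oper. Res. Lett.* 10.
- Hall, P. and Heyde, C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.
- Jiang, Y., Nagarajan, V., Baek, C. and Kolter, J. Z. (2022). Assessing generalization of SGD via disagreement. *ICLR*.
- Liu, M., Shang, Z. and Yang, Y. (2023). Scalable statistical inference in non-parametric least squares. Preprint.
- Ni, Y. and Huo, X. (2026). Online covariance estimation in averaged SGD: improved batch-mean rates and minimax optimality via trajectory regression. Preprint.
- Polyak, B. and Juditsky, A. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
- Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Ann. Math. Statist.* 22.
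- Singh, R. and Shukla, A. (2026). Scalable statistical inference in stochastic gradient descent. arXiv:2608.30845.
- Singh, R., Shukla, A. and Vats, D. (2025). On the utility of equal batch sizes for inference in stochastic gradient descent. *J. Mach. Learn. Res.* 26. arXiv:2303.07706.
- Tan, K. and Bellec, P. (2024). Estimating generalization performance along the trajectory of proximal SGD in robust regression. *NeurIPS*.
- Vats, D. and Flegal, J. (2022). Lugsail lag windows for estimating time-average covariance matrices. *Biometrika* 109.
- Wei, Z., Zhu, W., Lyu, J. and Wu, W. B. (2026). Refining covariance matrix estimation in stochastic gradient descent through bias reduction. Preprint.
- Zhu, W., Chen, X. and Wu, W. B. (2023). Online covariance matrix estimation in stochastic gradient descent. *J. Amer. Statist. Assoc.* 118.
- Zhu, Y. and Dong, J. (2021). On constructing confidence region for model parameters in stochastic gradient descent via batch means. *Winter Simulation Conference*.

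# Supplementary material

## A Preliminary bounds

Extend the data to an iid sequence indexed by $\mathbb Z$, and let $\mathbb E_i$ condition on $(\zeta_l)_{l\le i}$. Constants $C$ and $c$ do not depend on $n$ or on the parameter $\delta$ used below. Constants $C_\delta$ may depend on $\delta$.

By (A1) and Hölder's inequality,
$$\mathbb E[\|x\|^2x\otimes x]\preceq R^2A. \tag{5}$$
Taking traces gives $\operatorname{tr}A\le R^2$, so the spectrum of $A$ lies in $[0,1/\eta]$.

The error $D_i=\theta_i-\theta^*$ satisfies
$$D_i=(I-\eta_iA)D_{i-1}+\eta_i\xi_i,\qquad \xi_i=\epsilon_ix_i-(x_i\otimes x_i-A)D_{i-1},$$
and the $\xi_i$ are martingale differences.

Write $\bar\theta_k=\sum_{t=0}^n\pi_{kt}\theta_t$. The weights are nonnegative, with $\sum_t\pi_{kt}=1$ and $\sum_k\pi_{kt}\le1/b$. Then
$$\bar\theta_k-\theta^*=m_k(A)D_0+\sum_{i=1}^nw_{ki}(A)\xi_i, \tag{6}$$
where
$$m_k(\lambda)=\sum_t\pi_{kt}\prod_{l=1}^t(1-\eta_l\lambda),\qquad w_{ki}(\lambda)=\eta_i\sum_{t\ge i}\pi_{kt}\prod_{l=i+1}^t(1-\eta_l\lambda).$$
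In this notation $\Gamma_n(\lambda)_{jk}=\sum_iw_{ji}(\lambda)w_{ki}(\lambda)$. Set
$$\mu_n(\lambda)=\min\{\eta_n,1/(n\lambda)\},\qquad V_n=d_n/n=n\sum_\ell\lambda_\ell^2\mu_n(\lambda_\ell)^2 .$$

**Lemma 1.** *Let $\alpha<1/2$, $0\le\lambda\le1/\eta$ and $n\ge2$.*

*(a) We have $\sum_kw_{ki}(\lambda)\le(n/i)^\alpha/(b\lambda)$ and*
$$0\le w_{ki}(\lambda)\le(n/i)^\alpha\min\{\eta_n,1/(b\lambda)\}\le K(n/i)^\alpha\mu_n(\lambda).$$

*(b) We have $v_n(\lambda)\ge cn\mu_n(\lambda)^2$. Hence $\beta_n(Q)$ is bounded for fixed $Q$.*

*(c) Under (A3), $\sum_k\|m_k(A)D_0\|_A^2\le CK^2/n$, with $C$ independent of $K$.*

*Parts (a) and (c) also hold for ordinary batch means.*

*Proof.* For (a), bound the product in $w_{ki}$ by $(1-\eta_n\lambda)^{t-i}$, and use the stated properties of $\pi_{kt}$.

For (b), let $i\le n/2$. Since $\eta_l\le\eta_i$ for $l>i$,
$$\frac1K\sum_kw_{ki}(\lambda)\ge\frac{\eta_i}{n}\sum_{t=0}^{\lceil n/2\rceil-1}(1-\eta_i\lambda)^t\ge\frac{1-e^{-n\eta_n\lambda/2}}{n\lambda}\ge c\mu_n(\lambda),$$
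with $\lambda=0$ read as a limit. Square and sum over $i$. By (a), the entries of $\Gamma_n$ are at most $Cn\mu_n^2$, so $\beta_n(Q)$ is bounded.

For (c), note that $m_k\ge0$ and $\sum_km_k\le K\min\{1,1/(n\eta_n\lambda)\}$. Since $1/(1-\alpha)\le2$, the sum in (c) is at most
$$K^2\|g\|^2\sup_\lambda\lambda^{1/(1-\alpha)}\min\{1,1/(n\eta_n\lambda)\}^2\le K^2\|g\|^2(n\eta_n)^{-1/(1-\alpha)}\le CK^2/n.\qquad∎$$

**Lemma 2.** *Under (A1), for each $\varepsilon>0$ there is $c_\varepsilon$ such that every bounded operator $B\succeq0$ satisfies*
$$\mathbb E[\langle x,Bx\rangle\,x\otimes x]\preceq\{\varepsilon\|B\|+c_\varepsilon\operatorname{tr}(AB)\}A .$$

*Proof.* Under the fourth-moment condition, write $\langle x,Bx\rangle=\sum_j\langle x,B^{1/2}f_j\rangle^2$ for an orthonormal basis $(f_j)$. Cauchy–Schwarz applied to each term gives the bound $\kappa\operatorname{tr}(AB)A$.

In the compact case, the support lies in $(\ker A)^\perp$, which is the closure of the range of $A^{1/2}$. Cover it by finitely many balls of radius $\sqrt{\varepsilon/2}$ with centers $A^{1/2}u_j$. On the support,
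$$\langle x,Bx\rangle\le\varepsilon\|B\|+2\max_j\|u_j\|^2\operatorname{tr}(AB).\qquad∎$$

## B Auxiliary sequence

With a constant learning rate, the part of $\xi_i$ that depends on $D_{i-1}$ does not vanish. We approximate it by a stationary sequence with finite memory.

**Lemma 3.** *Assume (A1)–(A3).*

*(a) Uniformly in $i$, $\|\mathbb E\,D_i\otimes D_i\|\le C$, $\mathbb E\|D_i\|_A^2\le C$ and $\mathbb E\,\xi_i\otimes\xi_i\preceq CA$.*

*(b) For every $\delta>0$ there are an integer $m$ and a bounded measurable function $H$ with the following property. Put*
$$\tilde D_i=H(\zeta_{i-m+1},\dots,\zeta_i),\qquad\tilde\xi_i=\epsilon_ix_i-(x_i\otimes x_i-A)\tilde D_{i-1}.$$
*Then $\mathbb E(\xi_i-\tilde\xi_i)\otimes(\xi_i-\tilde\xi_i)\preceq\omega_iA$ for numbers $\omega_i$ satisfying*
$$\limsup_n\frac1n\sum_{i=1}^n(n/i)^{2\alpha}\omega_i\le\delta .$$

*Proof.* Let $P_i=I-\eta_ix_i\otimes x_i$. By (5) and $\eta R^2\le1$,
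$$\mathbb E\|P_iu\|^2\le\|u\|^2-\eta_i\|u\|_A^2. \tag{7}$$
Expanding the recursion gives
$$D_i=P_i\cdots P_1D_0+\sum_{l=1}^iN_{il},\qquad N_{il}=\eta_lP_i\cdots P_{l+1}\epsilon_lx_l .$$
The $N_{il}$ are uncorrelated in $l$, since $N_{il}$ is centered given $\zeta_{l+1},\dots,\zeta_i$. Telescoping (7) yields
$$\sum_l\mathbb E\langle u,N_{il}\rangle^2\le\sigma^2\sum_l\eta_l^2\,\mathbb E\|P_{l+1}\cdots P_iu\|_A^2\le\eta\sigma^2\|u\|^2 .$$
So the second-moment operator of $D_i$ has norm at most $M=2\|D_0\|^2+2\eta\sigma^2$. This remains true if any of the $N_{il}$ are deleted. It follows that $\mathbb E\|D_i\|_A^2\le M\operatorname{tr}A$. Since $\xi_i$ is the conditionally centered version of $(\epsilon_i-\langle x_i,D_{i-1}\rangle)x_i$, (5) completes the proof of (a).

For (b), let $B_i$ be the second-moment operator of $D_{i-1}-\tilde D_{i-1}$. Then
$$\mathbb E(\xi_i-\tilde\xi_i)\otimes(\xi_i-\tilde\xi_i)\preceq\mathbb E[\langle x,B_ix\rangle\,x\otimes x]. \tag{8}$$

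*Case $\alpha=0$.* Let $D_i^{(m)}=\sum_{l=i-m+1}^iN_{il}$, which is a fixed function of the last $m$ observations. For $i\ge m$,
$$\mathbb E\|D_i-D_i^{(m)}\|_A^2\le2\mathbb E\|P_i\cdots P_1D_0\|_A^2+2\eta^2\sum_{k\ge m}\mathbb E\|P_k\cdots P_1\epsilon_0x_0\|_A^2 .$$
By (7), $\sum_k\mathbb E\|P_k\cdots P_1u\|_A^2\le\|u\|^2/\eta$. So the first term tends to zero as $i\to\infty$. The second term, which we call $t_m$, tends to zero as $m\to\infty$.

Set $\tilde D_i=D_i^{(m)}1\{\|D_i^{(m)}\|\le L\}$. In (8), apply Lemma 2 to $D-D^{(m)}$ and apply (5) to $D^{(m)}-\tilde D$. This gives finite $\omega_i$ with
$$\limsup_i\omega_i\le2\varepsilon M+2c_\varepsilon t_m+2R^2\,\mathbb E\big[\|D_0^{(m)}\|^2\,1\{\|D_0^{(m)}\|>L\}\big].$$
Choose $\varepsilon$, then $m$, then $L$, to make this at most $\delta$.

*Case $\alpha>0$.* Take $\tilde D_i=0$, and let $a_i=\mathbb E\|D_{i-1}\|_A^2$. Expand the square in (1), and use (5) and $(s+t)^2\le3s^2+\frac32t^2$. This gives
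$$\mathbb E\|D_i\|^2\le\mathbb E\|D_{i-1}\|^2-\tfrac12\eta_ia_i+3\sigma^2R^2\eta_i^2 .$$
Summing, we obtain $n^{-1}\sum_{i\le n}a_i=O(n^{-\alpha})$.

The $a_i$ are bounded and $u^{-2\alpha}$ is integrable on $(0,1)$. Splitting the sum at $i=\gamma n$ and letting $\gamma\to0$ therefore shows that $n^{-1}\sum_i(n/i)^{2\alpha}a_i\to0$. By Lemma 2 we may take $\omega_i=\varepsilon M+c_\varepsilon a_i$, with $\varepsilon=(1-2\alpha)\delta/M$. ∎

**Lemma 4.** *The $\tilde\xi_i$ are stationary, $m$-dependent martingale differences. They satisfy*
$$\sigma_0^2A\preceq\mathbb E_{i-1}\,\tilde\xi_i\otimes\tilde\xi_i\preceq C_\delta A,$$
*and, for every bounded $B\succeq0$,*
$$\mathbb E\langle\tilde\xi_i,B\tilde\xi_i\rangle^2\le C_\delta\|B\|\operatorname{tr}(AB).$$

*Proof.* The first assertion is immediate from the definition. For the lower bound, take the variance conditional on $x_i$ and the past.

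For the upper bounds, note that $\tilde\xi_i=z_i-\mathbb E_{i-1}z_i$, where $z_i=(\epsilon_i-\langle x_i,\tilde D_{i-1}\rangle)x_i$ and $\|\tilde D_{i-1}\|\le L$. The covariance bound follows from (5). By Jensen's inequality and (A1),
$$\begin{aligned}\mathbb E\|B^{1/2}\tilde\xi_i\|^4&\le16\,\mathbb E\|B^{1/2}z_i\|^4\\&\le128\|B\|\,\mathbb E\big[(\sigma^4+L^4\|x\|^4)\|x\|^2\langle x,Bx\rangle\big]\le C_\delta\|B\|\operatorname{tr}(AB).\qquad∎\end{aligned}$$

## C Consistency

### C.1 Proof of Theorem 1

**Step 1: approximation.** Fix $0<\delta<1$, and take $\tilde\xi_i$ from Lemma 3. For $\gamma\in(0,1)$, set
$$U_k=\sum_{i=1}^nw_{ki}(A)\tilde\xi_i,\qquad U_k'=\sum_{\gamma n<i\le n}w_{ki}(A)\tilde\xi_i .$$
Use (6), orthogonality of martingale differences, and Lemmas 1 and 3. Since $1/n=o(V_n)$, for large $n$ we get
$$\mathbb E\|\bar\theta_k-\theta^*\|_A^2\le CV_n,\qquad\mathbb E\|\bar\theta_k-\theta^*-U_k\|_A^2\le C\delta V_n. \tag{9}$$
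By Lemmas 1 and 4, we can fix $\gamma=\gamma(\delta)$ so small that
$$\mathbb E\|U_k-U_k'\|_A^2\le C_\delta\gamma^{1-2\alpha}V_n\le\delta V_n. \tag{10}$$

**Step 2: concentration.** Let $W=A\mu_n(A)^2$. Since $\lambda\mu_n(\lambda)\le1/n$,
$$\|W\|\le\eta/n,\qquad\operatorname{tr}(WA)=V_n/n,\qquad\operatorname{tr}(W^2A^2)\le V_n/n^3 .$$
Write
$$\langle U_j',AU_k'\rangle=\sum_{i,l>\gamma n}\langle\tilde\xi_i,W_{il}\tilde\xi_l\rangle,\qquad W_{il}=Aw_{ji}(A)w_{kl}(A).$$
The $W_{il}$ are functions of $A$, and $0\preceq W_{il}\preceq C_\delta W$.

The terms with $i=l$ are $m$-dependent. By Lemma 4, their sum has variance at most $C_\delta n\|W\|\operatorname{tr}(WA)\le C_\delta V_n/n$.

The remaining terms form the martingale $\sum_i\langle\tilde\xi_i,\sum_{l<i}(W_{il}+W_{li})\tilde\xi_l\rangle$. Two uses of the covariance bound in Lemma 4 show that its variance is at most $C_\delta n^2\operatorname{tr}(W^2A^2)\le C_\delta V_n/n$.

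Now $V_n/n=V_n^2/d_n=o(V_n^2)$. Combining these bounds with (9), (10) and Cauchy–Schwarz gives
$$\limsup_nV_n^{-1}\,\mathbb E\Big|\big\langle\bar\theta_j-\theta^*,A(\bar\theta_k-\theta^*)\big\rangle-\mathbb E\langle U_j,AU_k\rangle\Big|\le C\sqrt\delta. \tag{11}$$

**Step 3: replacing $A$ by $\hat A$.** Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that martingale differences $Y_i$ satisfy
$$\mathbb E\Big(\sum_iY_i\Big)^4\le C\,\mathbb E\Big(\sum_i\mathbb E_{i-1}Y_i^2\Big)^2+C\sum_i\mathbb EY_i^4 .$$
Apply it to $\langle x,U_k'\rangle$ for a fixed $x$. In Lemma 4 take $B=u\otimes u$ with $u=w_{ki}(A)x$. We obtain
$$\mathbb E\langle x,U_k'\rangle^4\le C_\delta\big\{n^2\langle x,Wx\rangle^2+n\|x\|^2\langle x,Wx\rangle\big\}\le C_\delta n\|x\|^2\langle x,Wx\rangle .$$
By (5), the average of the right side over an independent $x$ is at most $C_\delta V_n$. Hence
$$\mathbb E\big(\|U_j'-U_k'\|_{\hat A}^2-\|U_j'-U_k'\|_A^2\big)^2\le C_\delta V_n/N=o(V_n^2).$$
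By independence, (9) and (10) also hold with $\|\cdot\|_{\hat A}$ in place of $\|\cdot\|_A$. Therefore
$$\limsup_nV_n^{-1}\,\mathbb E\big|\hat{\mathcal E}_Q-\operatorname{tr}(A\hat\Sigma_Q)/n\big|\le C\sqrt\delta. \tag{12}$$

**Step 4: the means.** Let $e_\ell$ be orthonormal eigenvectors for the $\lambda_\ell$, and put $S_\ell=\mathbb E\langle e_\ell,\tilde\xi_1\rangle^2\ge\sigma_0^2\lambda_\ell$. Stationarity gives
$$\mathbb E\langle U_j,AU_k\rangle=\sum_\ell\lambda_\ell S_\ell\,\Gamma_n(\lambda_\ell)_{jk}.$$
Only the diagonal of the noise covariance appears here, so that covariance need not commute with $A$. Define
$$r_n=\sum_\ell\lambda_\ell S_\ell\,v_n(\lambda_\ell),\qquad\hat r_n=\sum_\ell\lambda_\ell S_\ell\operatorname{tr}\{Q\Gamma_n(\lambda_\ell)\}.$$
By (2), $|\hat r_n-r_n|\le\beta_n(Q)r_n$. By Lemma 1(b) and (9), $cV_n\le r_n\le CV_n$ for large $n$.

Now apply Markov's inequality to (11) and (12). For large $n$, with probability at least $1-C\delta^{1/4}$, both $|\mathcal E_n-r_n|$ and $|\hat{\mathcal E}_Q-\hat r_n|$ are at most $\delta^{1/4}r_n$. On this event $\mathcal E_n$ is of order $V_n$, and
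$$\big|\hat{\mathcal E}_Q/\mathcal E_n-1\big|\le\frac{\beta_n(Q)+2\delta^{1/4}}{1-\delta^{1/4}} .$$
Since $\beta_n(Q)$ is bounded and $\delta$ is arbitrary, the theorem follows. ∎

### C.2 Proof of Proposition 1

For either kind of batch mean,
$$\operatorname{tr}(A\hat\Sigma_b)/n\le K^{-2}\sum_k\|\bar\theta_k-\theta^*\|_A^2 .$$
Lemma 1(a) gives
$$\sum_{k,i}w_{ki}^2\le\sum_i\Big(\max_kw_{ki}\Big)\sum_kw_{ki}\le\frac{Cn}{b\lambda}\min\Big\{\eta_n,\frac1{b\lambda}\Big\}.$$
By (6) and Lemmas 1(c) and 3(a), with $C$ independent of $K$,
$$\mathbb E\operatorname{tr}(A\hat\Sigma_b)\le C+C\sum_\ell\min(1,b\eta_n\lambda_\ell)\le C+C(b\eta_n)^{1/s}.$$
By Theorem 1, $n\mathcal E_n$ is of order $d_n\asymp(n\eta_n)^{1/s}$ in probability. This proves the claim for EBS. For lugsail, apply the bound at $b$ and at $2b$. ∎

## D Bias of batch-means rules

### D.1 Proof of Theorem 2

By continuity we may assume $\lambda>0$. Put $\rho=1-\eta\lambda\in[0,1)$ and $c_\rho=\eta^2/(1-\rho^2)$. Then
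$$\operatorname{Cov}(X_s,X_t)=c_\rho\big(\rho^{|t-s|}-\rho^{t+s}\big).$$
This is also the covariance of $(Y_t-Y_{-t})/\sqrt2$, where $(Y_t)_{t\in\mathbb Z}$ is stationary with autocovariance $c_\rho\rho^{|t|}$.

The midpoint batch means $\bar Y_k$, $k\in\mathbb Z$, are stationary. Call their autocovariances $T_u$. Reflection in time sends $\bar Y_k$ to $\bar Y_{1-k}$. Hence
$$\Gamma_n(\lambda)_{jk}=T_{|j-k|}-T_{j+k-1},$$
which is (4) with $\psi_u=T_0-T_u$. For $j<k$, it follows that
$$\mathbb E(\bar X_j-\bar X_k)^2=\psi_{2j-1}+\psi_{2k-1}+2\psi_{k-j}-2\psi_{j+k-1}.$$
The table lists these coefficients for the pairs that appear in (3).

| $jk$ | weight | $\psi_1$ | $\psi_2$ | $\psi_3$ | $\psi_4$ | $\psi_5$ | $\psi_6$ | $\psi_7$ | $\psi_8$ | $\psi_9$ |
|---|--:|--:|--:|--:|--:|--:|--:|--:|--:|--:|
| 12 | 42 | 3 | −2 | 1 | 0 | 0 | 0 | 0 | 0 | 0 |
| 13 | 89 | 1 | 2 | −2 | 0 | 1 | 0 | 0 | 0 | 0 |
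| 14 | 135 | 1 | 0 | 2 | −2 | 0 | 0 | 1 | 0 | 0 |
| 15 | −8 | 1 | 0 | 0 | 2 | −2 | 0 | 0 | 0 | 1 |
| 23 | −151 | 2 | 0 | 1 | −2 | 1 | 0 | 0 | 0 | 0 |
| 24 | −63 | 0 | 2 | 1 | 0 | −2 | 0 | 1 | 0 | 0 |
| 25 | 24 | 0 | 0 | 3 | 0 | 0 | −2 | 0 | 0 | 1 |
| 34 | −40 | 2 | 0 | 0 | 0 | 1 | −2 | 1 | 0 | 0 |
| 45 | −8 | 2 | 0 | 0 | 0 | 0 | 0 | 1 | −2 | 1 |
| weighted sum | | −56 | −32 | −8 | 16 | 40 | 32 | 24 | 16 | 8 |

Summing (4) over $1\le j,k\le5$ gives
$$25v_n(\lambda)=-7\psi_1-4\psi_2-\psi_3+2\psi_4+5\psi_5+4\psi_6+3\psi_7+2\psi_8+\psi_9 .$$
The weighted sum in the table is therefore $200v_n(\lambda)$, as required. ∎

### D.2 Proof of Proposition 2

*Part 1.* The case $K=1$ is trivial, so let $2\le K\le4$. For $u\ge1$, the function $\psi_u/c_\rho$ is a polynomial in $\rho$ of degree exactly $(u+1)b$. The $\psi_u$ are thus linearly independent. An exact rule must therefore satisfy $\operatorname{tr}(Q\Gamma)=K^{-2}\mathbf 1^\top\Gamma\mathbf 1$ when arbitrary numbers are substituted for the $\psi_u$ in (4).

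Take $(\psi_1,\dots,\psi_7)=(0,1,2,2,2,1,0)$. Then $\Gamma_{jk}=a_j+a_k$ with $a=(0,1,1,0)$. The left side is zero because $Q\mathbf 1=0$, while the right side is positive.

*Part 2.* Let $I(t)=\sum_{i=1}^t(X_{i-1}+X_i)/2$, and let $\varphi(t)$ be the variance of the same sum for $Y$. Reflection gives
$$\operatorname{Cov}\{I(s),I(t)\}=\varphi(s)+\varphi(t)-\tfrac12\varphi(s+t)-\tfrac12\varphi(|s-t|).$$
For $t\ge1$, $\varphi(t)/c_\rho$ has degree exactly $t$ in $\rho$, so these functions are linearly independent.

The rule is a quadratic form in $(I(\tau_1),\dots,I(\tau_K))$. Since it is unchanged by shifts, its symmetric matrix $B$ satisfies $B\tau=0$, where $\tau=(\tau_1,\dots,\tau_K)^\top$. Let $\mathbf e$ be the last coordinate vector of $\mathbb R^K$, and put $M=\mathbf e\mathbf e^\top/n^2-B$. Exactness says that
$$\sum_{j,k}M_{jk}\operatorname{Cov}\{I(\tau_j),I(\tau_k)\}=0\quad\text{for all }\rho .$$

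Since $M\tau=\mathbf e/n$, some $M_{Kj}$ is nonzero. Its contribution to the coefficient of $\varphi(n+\tau_j)$ must be cancelled. The number $n+\tau_j$ exceeds every endpoint and every difference of endpoints. So it must equal $\tau_k+\tau_l$ for a different pair $k\le l$, and this forces $j<k\le l<K$. ∎

### D.3 Proof of Theorem 3

*Part 1, the limiting covariance.* Put $\Lambda(t)=t^{1-\alpha}/(1-\alpha)$. For a step function $h$ on $[0,1]$, define
$$(L_zh)(u)=(1+z)u^{-\alpha}\int_u^1h(t)e^{-z\{\Lambda(t)-\Lambda(u)\}}dt\quad(0\le z<\infty),\qquad L_\infty h=h .$$
Since $\Lambda'\ge1$, we have $|L_zh(u)|\le2\|h\|_\infty u^{-\alpha}$, and this bound is square integrable. Also $L_zh\to h$ almost everywhere as $z\to\infty$. So $z\mapsto L_zh$ is continuous from $[0,\infty]$ to $L^2(0,1)$.

Fix $K$, and let $h_k=K1_{((k-1)/K,\,k/K]}$. Let $\lambda\in[0,1/\eta]$ vary with $n$ in such a way that $z_n=n\eta_n\lambda\to z\in[0,\infty]$. We claim that, for $u$ outside the grid $\{k/K\}$ and $i=\lceil nu\rceil$,
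$$(1+z_n)w_{ki}(\lambda)/\eta_n\to(L_zh_k)(u). \tag{13}$$
For finite $z$, this is convergence of a Riemann sum.

For $z=\infty$, the left side of (13) is $(1+z_n^{-1})$ times
$$n\lambda w_{ki}(\lambda)=\sum_{t\ge i}n\pi_{kt}\frac{\eta_i}{\eta_{t+1}}\,p_t,\qquad p_t=\lambda\eta_{t+1}\prod_{l=i+1}^t(1-\eta_l\lambda).$$
The $p_t$ are nonnegative and telescope to a total of at most one. For each small $\gamma>0$, their mass on $t\le i+\gamma n$ tends to one. The factors multiplying $p_t$ are bounded, and on this range they are close to $h_k(u)$ when $\gamma$ is small. This proves (13).

By Lemma 1(a), the left side of (13) is at most $(K+1)u^{-\alpha}$. Dominated convergence and compactness of $[0,\infty]$ now give
$$\sup_{0\le\lambda\le1/\eta}\left|\frac{(1+z)^2}{n\eta_n^2}\Gamma_n(\lambda)_{jk}-\langle L_zh_j,L_zh_k\rangle\right|\to0,\qquad z=n\eta_n\lambda. \tag{14}$$

*Part 1, density.* Let $\mathcal S$ be the set of step functions with rational breakpoints and integral zero. Let $\mathcal V\subset C[0,\infty]$ be the span of the functions $z\mapsto\langle L_zh,L_zh'\rangle$ with $h,h'\in\mathcal S$. After passing to a common denominator $K$, every member of $\mathcal V$ equals $\sum_{j,k}Q_{jk}\langle L_zh_j,L_zh_k\rangle$ for some rule $Q$.

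The limit corresponding to $v_n$ is $\|L_z1\|^2$, which is continuous and strictly positive on $[0,\infty]$. By (14), it suffices to prove that $\mathcal V$ is dense in $C[0,\infty]$. By the Hahn–Banach and Riesz theorems, we must show that a finite signed measure $\nu$ annihilating $\mathcal V$ is zero.

Take $h\in\mathcal S$ supported in $[0,1/4]$ and $h'\in\mathcal S$ supported in $[1/2,1]$. The inner product vanishes at $z=\infty$. For finite $z$, Fubini's theorem gives
$$\langle L_zh,L_zh'\rangle=(1+z)^2G_h(z)\int h'(t)e^{-z\Lambda(t)}dt,$$
where
$$G_h(z)=\int h(s)g_z(s)\,ds,\qquad g_z(s)=e^{-z\Lambda(s)}\int_0^su^{-2\alpha}e^{2z\Lambda(u)}du .$$
Since $|G_h(z)|\le Ce^{z\Lambda(1/4)}$, the Laplace transform
$$\Phi(y)=\int_{[0,\infty)}(1+z)^2G_h(z)e^{-zy}\,\nu(dz)$$
is analytic for $y>\Lambda(1/4)$.

The function $\Phi\circ\Lambda$ is orthogonal to every such $h'$, so it is constant on $[1/2,1]$. By analyticity $\Phi$ is constant. Uniqueness of Laplace transforms then gives $G_h\nu=0$ on $(0,\infty)$.

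For each $z>0$, the function $g_z$ is not constant on $[0,1/4]$, because it vanishes only at zero. So some $G_h$ is nonzero in a neighbourhood of $z$. Hence $\nu$ vanishes on $(0,\infty)$, and
$$\nu\{0\}\|L_0h\|^2+\nu\{\infty\}\|h\|^2=0\qquad\text{for all }h\in\mathcal S .$$
Let $h$ alternate between $1$ and $-1$ on finer and finer grids. Then $\|h\|=1$ and $\|L_0h\|\to0$. So $\nu\{\infty\}=0$, and then $\nu\{0\}=0$.

*Part 2.* Take $\lambda=0$. For $i\le n/2$, the coefficient of $Z_i$ in the overall average is at least $\eta_i/2$. Thus
$$v_n(0)\ge\frac14\sum_{i\le n/2}\eta_i^2 .$$
This bound diverges if $\alpha=1/2$, and stays away from zero if $\alpha>1/2$.

On the other hand, $|w_{ji}(0)-w_{ki}(0)|\le\eta_i\min(1,i/b)$. Since $Q\mathbf 1=0$,
$$\big|\operatorname{tr}\{Q\Gamma_n(0)\}\big|\le C\sum_{i\le n}\eta_i^2(i/n)^2=O(n^{1-2\alpha}).$$
In both cases $\operatorname{tr}\{Q\Gamma_n(0)\}/v_n(0)\to0$, and so $\liminf\beta_n(Q)\ge1$. ∎
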